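# The Limits of Bit-Flip Smoothing: Polynomial Threshold Functions over the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Kou and Meka showed that halfspaces over $\{\pm1\}^n$ can be learned agnostically against a benchmark perturbed by random bit flips. For fixed noise rate and accuracy, their algorithm takes polynomial time under every strictly sub-exponential marginal. They asked how far this framework extends, and named polynomial threshold functions (PTFs) as a candidate. We show that for statistical query algorithms it stops at degree one. Under a known subgaussian marginal, quadratic PTFs require superpolynomial complexity at constant accuracy, and degree-$d$ PTFs require $2^{n^{1-O(1/d)}}$ at accuracy $n^{-1/2}$. We then determine how much smoothing does achieve. With $k=\lceil d/2\rceil$, the worst-case approximate degree of a smoothed degree-$d$ PTF is $\tilde\Theta(n^{k/(k+1)})$. This gives a learner with running time $2^{\tilde O(n^{k/(k+1)})}$ at fixed accuracy under every marginal, and regression over any fixed feature space needs the same exponent.

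## 1 Introduction

A degree-$d$ polynomial threshold function is a function $\mathrm{sign}(p(x))$, where $p$ is a real polynomial of degree at most $d$. Halfspaces are the case $d=1$. Algorithms for halfspaces often extend to every fixed degree. This happens in the realizable model, by linear programming, and in the agnostic model under the uniform marginal, by polynomial regression [DRST09, HKM09].

Agnostic learning under general marginals appears to be hard even for halfspaces [Dan16]. Smoothed agnostic learning [CKKMS24] avoids this hardness by evaluating the comparator on a perturbed input. Kou and Meka [KM25] introduced the Boolean version. Let $z\sim\mathcal N_\sigma$ have independent $\pm1$ coordinates, each equal to $-1$ with probability $\sigma\in(0,1/2)$, and let $\odot$ denote the coordinatewise product.

**Definition 1.1 (Smoothed agnostic learning [KM25]).** For a class $\mathcal F$ and a distribution $\mathcal D$ on $\{\pm1\}^n\times\{\pm1\}$, let
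$$\mathrm{opt}_\sigma=\min_{f\in\mathcal F}\Pr_{(x,y)\sim\mathcal D,\ z\sim\mathcal N_\sigma}[f(x\odot z)\ne y].$$
A learner has accuracy $\epsilon$ if it outputs $h$ with $\Pr_{\mathcal D}[h(x)\ne y]\le\mathrm{opt}_\sigma+\epsilon$.

Kou and Meka learn halfspaces in time $n^{\mathrm{poly}(1/\sigma\epsilon)}$ under strictly sub-exponential marginals. Under the uniform marginal, smoothing makes *every* class learnable in time $n^{O(\log(1/\epsilon)/\sigma)}$, because it multiplies Fourier level $j$ by $(1-2\sigma)^j$. One might therefore expect their theorem to hold for all PTFs of fixed degree.

**Our contribution.** We show that this expectation fails, and we identify the exponent that replaces it.

**Theorem 1.2 (Informal, see Theorems 4.6–4.8).** Fix $d$ and $\sigma$, and let $k=\lceil d/2\rceil$.

1. For $d\ge2$, smoothed agnostic learning of degree-$d$ PTFs under subgaussian marginals has superpolynomial statistical query (SQ) complexity at constant accuracy. At accuracy $n^{-1/2}$ the complexity is at least $2^{n^{1-O(1/d)}}$.
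2. At any fixed accuracy, polynomial regression of degree $\tilde O(n^{k/(k+1)})$ succeeds under every marginal.
3. The exponent $k/(k+1)$ is optimal for regression over any fixed feature space. For $d=2$ it is optimal even under subgaussian marginals.

For $d=1,2,3,4,5,6,\dots$ the exponents are $\frac12,\frac12,\frac23,\frac23,\frac34,\frac34,\dots$. A subgaussian tail bound lowers the regression degree of halfspaces from $\tilde\Theta(\sqrt n)$ to a constant. For quadratics it saves at most logarithmic factors.

## 2 Related Work

**Smoothed and Distribution-Free Learning:** For Gaussian perturbations, [CKKMS24, KW25] learn concepts of low intrinsic dimension, which general PTFs are not. The closest lower bound is due to Diakonikolas and Kane [DK26]. For halfspaces under Gaussian perturbations they prove SQ complexity $n^{\Omega((\sigma+\epsilon)^{-2}+\log(1/\epsilon))}$. For fixed $\sigma$, that bound is polynomial at constant accuracy and quasipolynomial at inverse-polynomial accuracy. Without smoothing, [EH27] learn compositions of halfspaces under arbitrary marginals in time $2^{O(n/\log\log n)}$. We know of no earlier $2^{n^{1-\Omega(1)}}$-time distribution-free smoothed agnostic learner for PTFs of degree at least two.

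**Lower Bounds and Approximate Degree:** Our reductions start from known hard problems: the correlation of majority with parity [KKMS08], the interpolation of parity near the middle layer [Dan16], and the approximate rank of majority [KS10, She11]. Protecting a bit from noise by repetition is standard and gives the exponent $1/2$. The larger exponents come from decoders that cancel the noise to higher order.

**Quantum Algorithms as Polynomials:** Our upper bound is modeled on a quantum algorithm, in the tradition of [BBCMW01], although the proof uses only linear algebra. The exponent $k/(k+1)$ also appears in Ambainis's quantum walk [Amb07] and in the approximate degree of width-$k$ DNFs [She18]. Those functions have constant-size certificates, whereas we must estimate a sum with cancellations. Our halving of the degree is inspired by [KdW04]. We also borrow amplitude estimation [BHMT02], dyadic mean estimation [Mon15, CH23], Chebyshev projectors for truncated operators [AKLV13], and sketching for heavy hitters [AMS99, CM05].

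## 3 Preliminaries

We call a marginal *subgaussian* if $\Pr[|\langle v,x\rangle|>t]\le2e^{-t^2/4}$ for all unit vectors $v$ and all $t>0$. In the terminology of [KM25], it is $(1,2)$-strictly sub-exponential.

A statistical query of tolerance $\tau$ returns $\mathbb E_{\mathcal D}\,\varphi(x,y)$ to within $\tau$, for a chosen $\varphi$ with values in $[-1,1]$. A task has *SQ complexity* at least $B$ if every algorithm that succeeds with probability $2/3$ makes at least $B$ queries or uses tolerance at most $1/B$.

Write $f_\sigma(x)=\mathbb E_z f(x\odot z)$. For Boolean $f$, the quantity $\frac12\mathbb E|y-f_\sigma(x)|$ equals the smoothed error of $f$.

**Definition 3.1 (Approximating space).** A linear space $\mathcal V$ of real functions on $\{\pm1\}^n$ is *$\epsilon$-approximating* for a family of marginals if, for each marginal in the family and each degree-$d$ PTF $f$, some $v\in\mathcal V$ has $\mathbb E|v(x)-f_\sigma(x)|\le\epsilon$.

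The polynomials constructed in [KM25], averaged over $z$, establish this property for halfspaces. It suffices for learning.

**Fact 3.2 ([KKMS08], proof of Theorem 5).** Degree-$D$ $L_1$ regression runs in time $\mathrm{poly}(n^D/\epsilon)$. With probability $0.99$ it outputs a hypothesis of error at most $\frac12\min_{\deg Q\le D}\mathbb E|y-Q(x)|+\epsilon$.

**Fact 3.3 ([Pat92]; [She11], Theorem 1.4).** Let $t$ be odd. A polynomial uniformly within $1/3$ of majority on $t$ bits has degree $\Omega(t)$. A linear space of functions on $\{\pm1\}^{2t}$ has dimension $2^{\Omega(t)}$ if it contains a uniform $1/6$-approximation to every majority of $t$ literals on distinct variables.

For the next fact, let $X_1,\dots,X_n$ be independent two-valued variables with mean 0 and variance 1, whose atoms have probability at least $\sigma$. Then $\mathbb E|X_i|^3\le\sigma^{-1/2}$. For a multilinear $g=\sum_S\hat g(S)X^S$ of degree at most $d$, put $\mathrm{Inf}_i(g)=\sum_{S\ni i}\hat g(S)^2$. Let $Z$ be a standard Gaussian vector.

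**Fact 3.4.**

1. ([O'D14], Theorem 10.21.) $\mathbb E g(X)^4\le(9/\sigma)^d(\mathbb Eg(X)^2)^2$.
2. ([MOO10], Theorem 2.1.) If all influences are at most $\tau\,\mathrm{Var}\,g$, then the distribution functions of $g(X)$ and $g(Z)$ differ by $O(d\sigma^{-1/6}\tau^{1/(8d)})$.
3. ([CW01].) If $\mathbb Eg(Z)^2=1$, then $\Pr[|g(Z)|\le\kappa]=O(d\kappa^{1/d})$.

**Notation.** Polynomials on the cube are multilinear. We write $x^S=\prod_{i\in S}x_i$ and $\partial_S=\prod_{i\in S}\partial/\partial x_i$, and set $\mathrm{sign}(0)=1$. Shifting the constant term shows that every PTF is the sign of a polynomial with no zeros on the cube. In particular, PTFs are closed under negation. Matrix norms are operator norms. Throughout,
$$k=\lceil d/2\rceil,\qquad \ell=\lfloor(d+2)/4\rfloor,\qquad r=n^{k/(k+1)}.$$
Implied constants may depend on $d$ and on parameters declared fixed, and $n$ is sufficiently large in terms of these.

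## 4 Technical Overview

The lower bounds encode $m$ bits so that a low-degree polynomial can compute their sum to constant accuracy despite the noise (Sections 4.1 and 4.2). The upper bound evaluates an arbitrary PTF at a noisy point by a procedure that low-degree polynomials can simulate (Sections 4.3 and 4.4). The two constructions meet at $m\approx n^{k/(k+1)}$.

### 4.1 Cancelling the Noise with Flat Decoders

Repeat each of $m$ bits $b$ times. Averaging a noisy block recovers its bit with variance about $1/b$. A sum of $m$ decoded bits is then accurate when $b\gtrsim m$, which allows $m\approx\sqrt n$. We do better by passing the average through a polynomial that is flat at both $1$ and $-1$.

**Lemma 4.1 (Flat decoder).** Fix $j\ge1$ and $\rho\in(0,1)$. For each $b\ge2j$ there is an odd polynomial $g$ on $b$ variables, of degree at most $2j-1$, such that
$$\mathbb Eg(\zeta)=1,\qquad\mathrm{Var}\,g(\zeta)=O(b^{-j})$$
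when $\zeta_1,\dots,\zeta_b$ are independent signs of mean $\rho$.

Now $b\approx m^{1/j}$ suffices, which allows $m\approx n^{j/(j+1)}$.

### 4.2 From Repetition to Subgaussian Marginals

Repetition violates every dimension-free tail bound. To repair this, we replace each copy of a bit $u_i$ by a pair $(a,au_i)$ with a fresh uniform sign $a$. Every linear form becomes a Rademacher sum, while a quadratic monomial still reads $u_i$.

**Lemma 4.2 (Encoding).** Fix $j$ and $\sigma$, and let $b\ge2j$ and $2mb\le n$. There are a randomized encoding $X:\{\pm1\}^m\to\{\pm1\}^n$ and polynomials $G_1,\dots,G_m$ with
$$G_i(X(u)\odot z)=u_i\gamma_i.$$
The $\gamma_i$ depend only on $z$ and are i.i.d. with mean 1 and variance $O(b^{-j})$. For each value of the encoder's coins, $X$ is affine in $u$. There are two versions:

1. In the *plain* encoding, $\deg G_i\le2j-1$.
2. In the *masked* encoding, $\deg G_i\le4j-2$, and $X(u)$ is subgaussian for every distribution of $u$.

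### 4.3 Estimating a Polynomial to Within Its Local Norm

We assemble approximating polynomials from the following pieces.

**Definition 4.3 (Measurements and procedures).** A *measurement* is a finite family of nonnegative functions $(\pi_o)$ on the cube that sum to 1. On input $x$ it returns $o$ with probability $\pi_o(x)$. It has *cost* $D\ge1$ if there are polynomials $Q_o$ of degree at most $D$ with $\sum_o|Q_o(x)-\pi_o(x)|\le n^{-3}$ for all $x$.

A *procedure* is a finite randomized decision tree whose nodes are measurements, each performed with fresh randomness. Its cost is the largest total cost along a path.

For example, reading a coordinate has cost 1. The expected output of a procedure with values in $[-1,1]$ is close to a polynomial whose degree is at most the cost (Lemma C.1).

Define the *local norm* of a polynomial $q$ at $x$ by
$$N_q(x)^2=\sum_{S\subseteq[n]}(\partial_Sq(x))^2.$$

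**Lemma 4.4 (Estimation).** Let $\deg q\le2k$ and $1/n\le\eta\le1$. There is a procedure of cost $O(r\eta^{-1}\log^4n)$ that, on every input $x$, returns $q(x)$ to within $\eta N_q(x)$ with probability at least $1-n^{-3}$.

This is the main step. We represent $x$ by a unit vector $\psi_x$, which is a superposition over samples of about $r$ coordinates. We then find a matrix $P$ with $\langle\psi_x,P\psi_x\rangle=q(x)$.

Each variable can be represented in $P$ in two ways. One amplifies fluctuations by about $\sqrt{n/r}$, and its transpose damps them. A symmetric $P$ must use both, but it need only amplify $k$ of the $2k$ variables in a monomial. The total amplification is then $(n/r)^{k/2}=\sqrt r$. Estimating the mean therefore takes about $\sqrt r$ projections onto $\psi_x$, and each projection costs degree about $\sqrt r$.

### 4.4 Handling Influential Coordinates

Lemma 4.4 determines $\mathrm{sign}(p(x))$ when $|p(x)|$ is comparable to $N_p(x)$. Noise alone does not ensure this. If $p=M(x_1+x_2)+q$ with $M$ huge, the condition fails whenever $x_1=-x_2$. However, a few coordinates account for such failures. For $H\subseteq[n]$, let
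$$N_{p,H}(x)^2=\sum_{S\cap H=\emptyset}(\partial_Sp(x))^2.$$

**Lemma 4.5 (Local regularity).** Let $\sigma,\epsilon\in(0,1/2)$. There are integers $1\le s,L\le(\sigma\epsilon)^{-O(1)}$ with the following property. For every $p$ of degree at most $d$ with no zeros on the cube, and every $x$, with probability at least $1-3\epsilon$ the point $w=x\odot z$ admits a set $H^*$ with
$$|H^*|\le s,\qquad N_{p,H^*}(w)\le L|p(w)|.$$

This is a variant of the regularity lemmas of [DSTW10, HKM09]. The set $H^*$ depends on the input, so the procedure must search for it. Estimating influences directly would involve polynomials of degree $2d-2$ and lose the exponent. We instead apply Lemma 4.4 to random signed sums of the derivatives $\partial_Sp$, which have degree at most $d$.

### 4.5 Results

In the first theorem the marginal is known to the learner.

**Theorem 4.6 (SQ lower bounds).** Fix $d\ge1$ and $\sigma\in(0,1/2)$, and consider the class of degree-$d$ PTFs.

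1. If $d\ge2$, there is a subgaussian marginal under which accuracy $n^{-1/2}$ has SQ complexity $2^{\Omega(n^{\ell/(\ell+1)})}$.
2. There is a marginal under which accuracy $n^{-1/2}$ has SQ complexity $2^{\Omega(n^{k/(k+1)})}$.
3. Let $d\ge2$ and fix $\eta\in(0,1/2)$. There is a subgaussian marginal under which achieving error $1/2-\eta$, given that $\mathrm{opt}_\sigma\le\eta$, has SQ complexity $n^{\Omega(\log n/(\log\log n)^2)}$.

**Theorem 4.7 (Upper bound).** Let $f$ be a degree-$d$ PTF and let $\sigma,\epsilon\in(0,1/2)$. There is a polynomial $Q$ of degree at most
$$D=n^{k/(k+1)}\Big(\frac{\log n}{\sigma\epsilon}\Big)^{O(1)}$$
such that $\mathbb E_z|Q(x\odot z)-f(x\odot z)|\le\epsilon$ for every $x\in\{\pm1\}^n$. Consequently, degree-$d$ PTFs can be learned to accuracy $\epsilon$ under every marginal in time $n^{O(D)}$.

**Theorem 4.8 (The exponent).** Fix $d\ge1$, $\sigma\in(0,1/2)$ and $\epsilon\in(0,1/10]$. Consider two quantities: the least $D$ for which the polynomials of degree at most $D$ are $\epsilon$-approximating, and the logarithm of the least dimension of any $\epsilon$-approximating space.

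1. For the family of all marginals, both are $\tilde\Theta(n^{k/(k+1)})$.
2. For subgaussian marginals and $d\ge2$, both are $\Omega(n^{\ell/(\ell+1)})$. Hence they are $\tilde\Theta(\sqrt n)$ for $d=2$, and $n^{1-\Theta(1/d)}$ in general.

By linear programming duality, the degree in part 1 is the largest uniform approximate degree of $f_\sigma$ over degree-$d$ PTFs $f$.

*Table 1: Smoothed agnostic learning over the hypercube at a fixed noise rate.*

| Work | PTF degree | Marginals | Regression degree, fixed $\epsilon$ | SQ lower bound, $\epsilon=n^{-1/2}$ |
|---|---|---|---|---|
| [KM25] | $1$ | Strictly sub-exponential | $O(1)$ | – |
| This work | $2$ | Subgaussian | $\tilde\Theta(n^{1/2})$ | $2^{\Omega(n^{1/2})}$ |
| This work | $d\ge2$ | Subgaussian | $n^{1-\Theta(1/d)}$ | $2^{n^{1-O(1/d)}}$ |
| This work | $2k-1$ or $2k$ | All | $\tilde\Theta(n^{k/(k+1)})$ | $2^{\Omega(n^{k/(k+1)})}$ |

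## 5 Conclusion and Open Problems

For SQ algorithms, the polynomial-time guarantee of Kou and Meka does not extend to quadratic thresholds, even under subgaussian marginals. Smoothing nevertheless gives every fixed-degree PTF sublinear approximate degree, and we have determined the worst-case exponent.

Two gaps remain. First, our bounds match for regression at fixed accuracy, but they do not determine the complexity of general SQ algorithms. The exponential SQ bounds use accuracy $n^{-1/2}$, where Theorem 4.7 is trivial. A version of that theorem with polylogarithmic dependence on $1/\epsilon$ would make Theorem 4.6(2) tight. Second, for $d\ge3$ we only locate the subgaussian exponent between $\ell/(\ell+1)$ and $k/(k+1)$.

## A Lower Bounds

### A.1 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Let
$$\phi(t)=\frac{\int_0^t(1-v^2)^{j-1}dv}{\int_0^1(1-v^2)^{j-1}dv}=\sum_i\phi_it^i.$$
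This polynomial is odd and has degree $2j-1$. It satisfies $\phi(1)=1$ and $\phi^{(a)}(1)=0$ for $1\le a<j$.

Let $\bar e_i$ be the average of the $\binom bi$ multilinear monomials of degree $i$, and set $g(\zeta)=\sum_i\phi_i\bar e_i(\zeta/\rho)$. Write $\zeta/\rho=\mathbf 1+\xi$, so that the coordinates of $\xi$ are independent and centered. Since $\bar e_i(\mathbf 1+\xi)=\sum_a\binom ia\bar e_a(\xi)$,
$$g(\zeta)=1+\sum_{a=j}^{2j-1}\frac{\phi^{(a)}(1)}{a!}\,\bar e_a(\xi).$$
The terms of the sum are centered and orthogonal, and $\mathbb E\bar e_a(\xi)^2=(\rho^{-2}-1)^a/\binom ba=O(b^{-j})$. ∎

*Proof of Lemma 4.2.* In the plain encoding, block $i$ consists of $b$ copies of $u_i$. The polynomial $G_i$ applies Lemma 4.1 to this block with $\rho=1-2\sigma$.

In the masked encoding, block $i$ consists of $b$ pairs $(a,au_i)$, each with an independent uniform sign $a$. The polynomial $G_i$ applies Lemma 4.1 to the $b$ products of these pairs, with $\rho=(1-2\sigma)^2$. In both encodings the unused coordinates are independent uniform signs.

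After noise, the input to $g$ is $u_i\zeta$, where $\zeta$ depends only on the noise in block $i$. Since $g$ is odd, $G_i=u_ig(\zeta)$.

For the masked encoding, fix $u$ and a unit vector $v$. Then $\langle v,X(u)\rangle$ is a Rademacher sum whose squared coefficients total at most 2. Hoeffding's inequality gives the tail bound $2e^{-t^2/4}$, which is preserved by averaging over $u$. ∎

Taking $b=\lfloor n/(2m)\rfloor$, we obtain a constant $c=c(j,\sigma)>0$ such that
$$m\le cn^{j/(j+1)}\quad\Longrightarrow\quad\mathrm{Var}\,\gamma_i\le\frac1{100m}.\tag{1}$$
The decoders have degree at most $d$ for the plain encoding with $j=k$, and for the masked encoding with $j=\ell$.

### A.2 Proof of Theorem 4.6

We first recall the standard parity argument [BFJKMR94].

**Lemma A.1.** Let $u$ be uniform on $\{\pm1\}^m$, and let $X$ be a randomized function of $u$. For $|S|$ odd, let $\mathcal D_S$ be the law of $(X,u^S)$. If $\beta\ge m^{-O(1)}$, then achieving error $1/2-\beta$ on every $\mathcal D_S$ has SQ complexity $2^{\Omega(m)}$.

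*Proof.* Consider an algorithm that makes at most $B$ queries, each of tolerance at least $1/B$, and fix its coins. Write each query as $\varphi_0(x)+y\varphi_1(x)$, where $|\varphi_1|\le1$, and answer $\mathbb E\varphi_0(X)$. By Bessel's inequality, each answer is invalid for at most $B^2$ sets $S$. For the same reason, the final hypothesis has correlation at least $2\beta$ with at most $\beta^{-2}$ parities. There are $2^{m-1}$ odd sets, so averaging over the coins gives $B^3+\beta^{-2}\ge\frac23\cdot2^{m-1}$. ∎

**Parts 1 and 2.** Use the masked encoding with $j=\ell$ for part 1, and the plain encoding with $j=k$ for part 2. Let $m=\lfloor cn^{j/(j+1)}\rfloor$, let $u$ be uniform, and fix an odd set $S$.

The polynomial $p=\sum_{i\in S}G_i$ takes the value $W=\sum_{i\in S}u_i\gamma_i$ at the noisy point. By (1), $\mathbb EW^2\le2m$. Using $\sin(\pi\gamma/2)\ge1-\pi^2(\gamma-1)^2/8$,
$$\big|\mathbb E\,u^Se^{\mathrm i\pi W/2}\big|=\big|\mathbb E\sin(\pi\gamma_1/2)\big|^{|S|}\ge\Big(1-\frac{\pi^2}{800m}\Big)^m\ge0.98.$$

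Let $\Phi(t)=e^{\mathrm i\pi t/2}\big(1-|t|/(3\sqrt m)\big)_+$. Then
$$|\mathbb E\,u^S\Phi(W)|\ge0.98-\frac{\sqrt2}3\ge\frac12,\qquad\int|\Phi'|\le\frac{3\pi}2\sqrt m+2\le7\sqrt m.$$
Since $\Phi(W)=\int\Phi'(\theta)\mathbf 1[W\ge\theta]\,d\theta$, some $\theta$ satisfies
$$\big|\mathbb E\,u^S\mathbf 1[W\ge\theta]\big|\ge\frac1{14\sqrt m}.$$

As $\mathbb Eu^S=0$, one of $\pm\mathrm{sign}(p-\theta)$ has smoothed error at most $1/2-1/(14\sqrt m)$ under $\mathcal D_S$. Since $m=o(n)$, a learner with accuracy $n^{-1/2}$ achieves error at most $1/2-1/(28\sqrt m)$. Now apply Lemma A.1.

**Part 3.** Let $u$ be uniform on $\{\pm1\}^m$ and let $J=\lceil\sqrt{m/\eta}\,\rceil$. For odd $|S|$, put
$$p_S(u)=\prod_{a=-J}^J\Big(\sum_{i\in S}u_i-2a\Big).$$
This is a nonzero integer. As $\sum_{i\in S}u_i$ runs through the odd integers in $[-2J-1,2J+1]$, both $u^S$ and the sign of $p_S$ alternate. After negating $p_S$ if necessary, Chebyshev's inequality shows that they disagree with probability at most $\eta/4$.

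Write $p_S=\sum_Tc_Tu^T$. Only sets with $|T|\le2J+1$ occur, and $\sum_T|c_T|\le A:=(m+2J)^{2J+1}$. Apply the masked encoding, with $j=1$ and $b=\Theta(A^2/\eta)$, to the vector of all monomials of degree at most $2J+1$. This encoding does not depend on $S$.

Given $u$, the quadratic $\sum_Tc_TG_T$ has mean $p_S(u)$ at the noisy point. Its variance is at most $\eta/2$ for a suitable constant in $b$. Since $|p_S(u)|\ge1$, it follows that $\mathrm{opt}_\sigma\le\eta$.

The encoding uses $2^{O(\sqrt m\log m)}$ coordinates, so we may take $m=\Theta((\log n/\log\log n)^2)$. Lemma A.1 completes the proof. ∎

### A.3 Proof of Theorem 4.8

The upper bounds follow from Theorem 4.7, since $Q_\sigma$ has degree at most $\deg Q$ and is uniformly within $\epsilon$ of $f_\sigma$.

For the lower bounds, use the plain encoding with $j=k$ in part 1 and the masked encoding with $j=\ell$ in part 2. Take $m=2t$ with $t$ odd and as large as (1) allows.

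Let $F(u)=\mathrm{sign}(\sum_{i\in S}a_iu_i)$, where $|S|=t$ and $a_i\in\{\pm1\}$. Let $f=\mathrm{sign}(\sum_{i\in S}a_iG_i)$. The sum defining $F$ has absolute value at least 1. By (1) and Chebyshev's inequality,
$$|f_\sigma(X(u))-F(u)|\le0.02$$
for every $u$ and every value of the encoder's coins.

Let $\mathcal V$ be $\epsilon$-approximating. For $v\in\mathcal V$, define $\bar v(u)=\mathbb E\,v(X(u))$ by averaging over the encoder's coins. This linear map increases neither dimension nor degree.

Suppose that no $\bar v$ is uniformly within $0.12$ of $F$. By duality there is a function $\chi$, orthogonal to every $\bar v$, with $\sum_u|\chi(u)|=1$ and $\sum_u\chi(u)F(u)>0.12$. Draw $u$ from $|\chi|$, and set $x=X(u)$ and $y=\mathrm{sign}\,\chi(u)$. This marginal belongs to the relevant family. For every $v\in\mathcal V$,
$$\mathbb E|f_\sigma(x)-v(x)|\ge\mathbb E\,y\big(f_\sigma(x)-v(x)\big)>0.1,$$
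which is a contradiction.

Thus every such $F$ is uniformly within $0.12$ of some $\bar v$. Fact 3.3 gives degree $\Omega(m)$ and dimension $2^{\Omega(m)}$. ∎

This argument also shows how regression fails when $\mathcal V$ is too small. The distribution of $(x,y)$ has $\mathrm{opt}_\sigma<0.45$. Yet $\mathbb E|y-v(x)|\ge\mathbb E\,y(y-v(x))=1$ for all $v\in\mathcal V$, so the zero function minimizes the regression objective.

## B Polynomial Approximation of Smoothed PTFs

### B.1 A Product Vector and Its Projector

Let $\mu=r/n=n^{-1/(k+1)}\le1/2$, and note that $\mu^{-k}=r$. Let $e_0,e_1$ be the standard basis of $\mathbb R^2$. For each coordinate of $x$, define the orthonormal pair
$$\psi_i=\sqrt{1-\mu}\,e_0+x_i\sqrt\mu\,e_1,\qquad\psi_i^\perp=-x_i\sqrt\mu\,e_0+\sqrt{1-\mu}\,e_1.$$
For $T\subseteq[n]$, let $\psi_{x,T}\in(\mathbb R^2)^{\otimes n}$ have factor $\psi_i^\perp$ for $i\in T$ and factor $\psi_i$ otherwise. These vectors form an orthonormal basis.

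Put $\psi_x=\psi_{x,\emptyset}$ and $\Pi_x=\psi_x\psi_x^\top$. In the standard basis $(e_R)_{R\subseteq[n]}$,
$$\psi_x=\sum_R\sqrt{\mu^{|R|}(1-\mu)^{n-|R|}}\;x^Re_R.$$
Let $\tilde\psi_x$ be the projection of $\psi_x$ onto $\mathcal W=\mathrm{span}\{e_R:|R|\le2r\}$. Its entries have degree at most $2r$ in $x$, and the Chernoff bound gives
$$\|\psi_x-\tilde\psi_x\|^2\le e^{-r/3}.\tag{2}$$

The projector $\Pi_x$ can be approximated in much lower degree.

**Lemma B.1.** There is a symmetric matrix $\tilde\Pi_x$, whose entries are polynomials of degree $O(\sqrt r\log n)$ in $x$, such that $\|\tilde\Pi_x\|\le1$ and $\|\tilde\Pi_x-\Pi_x\|\le2n^{-13}$ for all $x$.

*Proof.* Let $\mathcal L_x$ be the sum over $i$ of the projectors $\psi_i^\perp(\psi_i^\perp)^\top$, each acting on its own tensor factor. Its entries are affine in $x$, and $\mathcal L_x\psi_{x,T}=|T|\psi_{x,T}$. Hence $I-\Pi_x\preceq\mathcal L_x\preceq nI$.

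Let $\mathcal L'_x$ be the compression of $\mathcal L_x$ to $\mathcal W$. Its spectrum does not depend on $x$, because the map $e_R\mapsto x^Re_R$ preserves $\mathcal W$ and conjugates $\mathcal L_{\mathbf 1}$ to $\mathcal L_x$. We need three bounds on this spectrum.

* For $v\in\mathbb R^2$ we have $\langle\psi_i^\perp,v\rangle^2\le2\mu v_0^2+2v_1^2$. So $\mathcal L_x$ is dominated by the diagonal matrix with entries $2\mu n+2|R|$, and $\|\mathcal L'_x\|\le6r$.
* By interlacing, the second smallest eigenvalue of $\mathcal L'_x$ is at least 1.
* Since $\mathcal L_x\psi_x=0$, (2) gives $\langle\tilde\psi_x,\mathcal L_x\tilde\psi_x\rangle\le ne^{-r/3}$. So the smallest eigenvalue satisfies $0\le\lambda\le2ne^{-r/3}$.

Let $v_x$ be a unit eigenvector for $\lambda$. Then $1-\langle v_x,\psi_x\rangle^2\le\langle v_x,\mathcal L_xv_x\rangle=\lambda$. Therefore $\|v_xv_x^\top-\Pi_x\|\le\sqrt\lambda\le n^{-13}$.

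Let $\mathrm{Ch}_D$ be the Chebyshev polynomial of degree $D$, and put
$$g(t)=\mathrm{Ch}_D\Big(1+\frac{1-t}{3r}\Big)\Big/\mathrm{Ch}_D\Big(1+\frac{1-\lambda}{3r}\Big).$$
Then $g(\lambda)=1$. Since $\mathrm{Ch}_D(1+\delta)\ge\frac12(1+\sqrt{2\delta})^D$, some $D=O(\sqrt r\log n)$ gives $|g|\le n^{-13}$ on $[1,6r]$. Take $\tilde\Pi_x=g(\mathcal L'_x)$ on $\mathcal W$ and $\tilde\Pi_x=0$ on $\mathcal W^\perp$. ∎

**Lemma B.2.** Let $0\preceq M\preceq I$ be a fixed symmetric matrix, let $\alpha(x)=\langle\psi_x,M\psi_x\rangle$, and let $2\le K\le n^2$ be an integer. There is a measurement of cost $O(r+K\sqrt r\log n)$ that returns a number within $\pi/K$ of $\sqrt{\alpha(x)}$ with probability at least $8/\pi^2$.

*Proof.* We use the output distribution of amplitude estimation. Write $\alpha=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, and let $F(t)=|K^{-1}\sum_{j<K}e^{\mathrm ijt}|^2$. For any $t$, the numbers $F(t-2\pi o/K)$, $o\in\mathbb Z_K$, sum to 1. The two grid points nearest to $t$ carry mass at least $8/\pi^2$ ([BHMT02], Theorem 11).

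Choose $o$ with probability
$$\pi_o=\tfrac12F(\theta-2\pi o/K)+\tfrac12F(-\theta-2\pi o/K),$$
and report $|\sin(\pi o/K)|$. This has the required accuracy.

It remains to bound the cost. Each $\pi_o$ is an even trigonometric polynomial in $\theta$, of degree below $K$, with values in $[0,1]$. It is therefore a combination of the functions $\cos j\theta=\mathrm{Ch}_j(1-2\alpha)$, $j<K$, with coefficients of absolute value at most 2. Since $2K^2n^{-8}\le n^{-3}$, it suffices to approximate each of these functions to within $n^{-8}$.

Put $B=I-2M$. The vector $\psi_x$ is an eigenvector of $\Pi_xB\Pi_x$ with eigenvalue $1-2\alpha$, so
$$\mathrm{Ch}_j(1-2\alpha)=\big\langle\psi_x,\mathrm{Ch}_j(\Pi_xB\Pi_x)\psi_x\big\rangle.$$
Replace $\psi_x$ by $\tilde\psi_x$ and $\Pi_x$ by $\tilde\Pi_x$. The result is a polynomial of degree $4r+O(K\sqrt r\log n)$. By (2) and Lemma C.2, its error is at most $2e^{-r/6}+4K^2n^{-13}\le n^{-8}$. ∎

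### B.2 Proof of Lemma 4.4

Let $q=\sum_Sc_Sx^S$. We may assume that $q\ne0$ and, by scaling, that $\max_S|c_S|=1$.

**The matrix.** Let $a=\sqrt{(1-\mu)/\mu}\ge1$. Let $A_i$ act as $e_0e_1^\top/\sqrt{\mu(1-\mu)}$ on tensor factor $i$. Direct calculation gives
$$A_i\psi_i=x_i\psi_i-a^{-1}\psi_i^\perp,\qquad A_i^\top\psi_i=x_i\psi_i+a\,\psi_i^\perp.\tag{3}$$

For $|S|\le2k$, choose a uniformly random injection $S\to[2k]$. Let $U_S\subseteq S$ be the set of elements sent into $[k]$. Define
$$P=\sum_Sc_S\;\mathbb E\Big[\prod_{i\in U_S}A_i^\top\prod_{i\in S\setminus U_S}A_i\Big].$$
This matrix does not depend on $x$. It is symmetric because $U_S$ and $S\setminus U_S$ have the same law.

For $T\subseteq S$, the restriction of the injection to $T$ is again uniform. Hence
$$\omega_T=\mathbb E\big[a^{|T\cap U_S|}(-a^{-1})^{|T\setminus U_S|}\big]$$
does not depend on $S$. This is what preserves cancellations between monomials of different degrees. We have $\omega_\emptyset=1$, and $|\omega_T|\le a^k\le\sqrt r$ because $|U_S|\le k$. Expanding by (3),
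$$P\psi_x=\sum_T\omega_T\Big(\sum_{S\supseteq T}c_Sx^{S\setminus T}\Big)\psi_{x,T}=\sum_T\omega_T\,\partial_Tq(x)\,\psi_{x,T}.$$
Consequently,
$$\langle\psi_x,P\psi_x\rangle=q(x),\qquad\|P\psi_x\|\le\sqrt r\,N_q(x).\tag{4}$$

**The number of scales.** Taylor's formula gives $c_S=\sum_{T\supseteq S}\partial_Tq(x)(-x)^{T\setminus S}$. By Cauchy–Schwarz, $N_q(x)\ge(n+1)^{-k}$ for every $x$. Also $\|P\|\le n^{O(1)}$. Put $\lambda_j=2^{-j}\|P\|$. There is thus an integer $1\le J=O(\log n)$ with $\lambda_J\le\eta N_q(x)/2$ for every $x$.

**Estimating each scale.** For $0\le j<J$, define $M_j^\pm$ by applying to $P$ the function
$$t\mapsto\frac{|t|}{\lambda_j}\,\mathbf 1\big[\lambda_j/2<\pm t\le\lambda_j\big].$$
Then $0\preceq M_j^\pm\preceq I$ and $M_j^\pm\preceq2P^2/\lambda_j^2$. Let $\alpha_j^\pm=\langle\psi_x,M_j^\pm\psi_x\rangle$. By (4),
$$\Big|q(x)-\sum_{j<J}\lambda_j(\alpha_j^+-\alpha_j^-)\Big|\le\lambda_J,\qquad\lambda_j\sqrt{\alpha_j^\pm}\le\sqrt{2r}\,N_q(x).\tag{5}$$

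Set $K=\lceil72J\sqrt r/\eta\rceil\le n^2$. For each of the $2J$ numbers $\alpha$, let $\beta$ be the median of $O(\log n)$ runs of Lemma B.2. With probability at least $1-n^{-3}$, all these medians satisfy $|\beta-\sqrt\alpha|\le\pi/K$.

Use the estimate $\hat\alpha=(\beta-\pi/K)_+^2$. On this event, $\sqrt\alpha-2\pi/K\le\sqrt{\hat\alpha}\le\sqrt\alpha$, and so $|\hat\alpha-\alpha|\le4\pi\sqrt\alpha/K$. By (5), the output $\sum_j\lambda_j(\hat\alpha_j^+-\hat\alpha_j^-)$ has error at most
$$\lambda_J+\frac{8\pi J\sqrt{2r}}K\,N_q(x)\le\eta N_q(x).$$
The procedure makes $O(\log^2n)$ measurements, each of cost $O(r\eta^{-1}\log^2n)$. ∎

### B.3 Finding Influential Coordinates

For a polynomial $q$, an input $x$ and a set $B\subseteq[n]$, put
$$W_q(B)=\sum_{S\cap B\ne\emptyset}(\partial_Sq(x))^2.$$

**Lemma B.3.** Let $q\ne0$ have degree at most $d$, and let $1\le s\le\sqrt n/8$ be an integer. There is a procedure of cost $O(rs^4\log^6n)$ that outputs at most $4ds$ coordinates. With probability at least $1-n^{-2}$, these include every $i$ with $W_q(\{i\})\ge N_q(x)^2/(2s)$.

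*Proof.* Write $N=N_q(x)>0$ and $\eta=1/(8s)$. We first estimate $W=W_q(B)$, for a given $B$, to within $\eta N^2$.

For independent uniform signs $\xi_S$, let $q_\xi=\sum_{S\cap B\ne\emptyset}\xi_S\partial_Sq$. Then
$$\mathbb E\,q_\xi(x)^2=W,\qquad\mathrm{Var}\big(q_\xi(x)^2\big)\le2N^4,\qquad\mathbb E\,N_{q_\xi}(x)^2\le2^dN^2.$$
The last bound holds because a set of size at most $d$ has at most $2^d$ ordered splittings into two parts.

Draw $t=\lceil80/\eta^2\rceil$ independent copies of $q_\xi$. Estimate each by Lemma 4.4 with parameter $\eta/(32\cdot2^{d/2})$.

* By Chebyshev's inequality, with probability at least $0.9$ the mean square of the true values is within $\eta N^2/2$ of $W$.
* By Markov's inequality, with probability at least $0.9-tn^{-3}$ the root mean square of the estimation errors is at most $\eta N/10$.

When both events occur, the mean square of the estimates is within $\eta N^2$ of $W$. Taking the median of $O(\log n)$ repetitions reduces the failure probability to $n^{-3}$. The total cost is $O(rs^3\log^5n)$.

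Now descend a balanced binary partition of $[n]$. At each level, estimate $W_q$ on the children of the retained sets, and retain the $4ds$ children with the largest estimates, or all of them if there are fewer.

Suppose that all estimates are accurate. A set containing a required coordinate has estimate at least $3N^2/(8s)$. Any set with such an estimate has true value at least $N^2/(4s)$. Disjoint sets satisfy $\sum_BW_q(B)\le dN^2$, so each level contains at most $4ds$ such sets. Hence no required coordinate is discarded. The search uses $O(s\log n)$ estimates, which gives the stated cost and failure probability. ∎

### B.4 Proof of Theorem 4.7

Write $f=\mathrm{sign}(p)$, where $p$ has no zeros on the cube, and take $s$ and $L$ from Lemma 4.5. The procedure below has cost $O(rs^5\log^6n+rL\log^4n)$. If the claimed degree is at least $n$, take $Q=f$. Otherwise, by choosing the constant in its exponent large enough, we may assume that this cost is at most $n$, that $s\le\sqrt n/8$, and that $2L$ and $1/\epsilon$ are at most $n$.

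**The procedure.** On input $w$, start with $H=\emptyset$. Let $p_H$ denote $p$ with the values $w_i$, $i\in H$, substituted. Then $p_H(w)=p(w)$ and $N_{p_H}(w)=N_{p,H}(w)$.

Repeat the following $s$ times: apply Lemma B.3 to $p_H$, read the returned coordinates, and add them to $H$. Finally, estimate $p_H(w)$ by Lemma 4.4 with $\eta=1/(2L)$, and output the sign of the estimate.

**Correctness.** Suppose that $w$ admits a set $H^*$ as in Lemma 4.5. Suppose also that every subroutine succeeds, which has probability at least $1-1/n$. We claim that the final set $H$ satisfies
$$N_{p,H}(w)^2\le2N_{p,H^*}(w)^2.\tag{6}$$
The left side can only decrease as $H$ grows, so (6) persists once it holds. At every stage,
$$N_{p,H}(w)^2\le N_{p,H^*}(w)^2+\sum_{i\in H^*\setminus H}W_{p_H}(\{i\}).$$
If (6) fails, some $i\in H^*\setminus H$ therefore has $W_{p_H}(\{i\})>N_{p,H}(w)^2/(2s)$, and this coordinate is added to $H$. After $s$ such rounds we have $H\supseteq H^*$, which also gives (6).

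The final estimate thus has error at most $|p(w)|/\sqrt2$, and its sign is $f(w)$.

**The polynomial.** Let $Q$ be the polynomial that Lemma C.1 assigns to this procedure. For every $x$,
$$\mathbb E_z|Q(x\odot z)-f(x\odot z)|\le6\epsilon+2/n+2/n^2\le10\epsilon.$$
Rescaling $\epsilon$ proves the approximation claim.

For the learning claim, let $f$ attain $\mathrm{opt}_\sigma$. Then $\frac12\mathbb E|y-Q_\sigma(x)|\le\mathrm{opt}_\sigma+\epsilon/2$, and Fact 3.2 applies with accuracy $\epsilon/2$. ∎

## C Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma 4.5

Fix $x$. The coordinates of $w=x\odot z$ are independent, each with variance $v=4\sigma(1-\sigma)\ge2\sigma$. Expand polynomials in the variables $X_i=(w_i-\mathbb Ew_i)/\sqrt v$, to which Fact 3.4 applies. Write $\|g\|^2=\mathbb Eg(w)^2$, and call $g$ *regular* if all its influences are at most $\tau\|g\|^2$. We choose $\tau$ below.

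Let $\Lambda=(9/\sigma)^d$. By Fact 3.4(1) and the triangle inequality in $L_2$, any sum $Y$ of squares of polynomials of degree at most $d$ satisfies
$$\mathbb EY^2\le\Lambda(\mathbb EY)^2.\tag{7}$$

**Reaching a regular restriction.** Let $\deg g\le d$ and $\|g\|=1$. Put $\tau'=\tau^2/(32\Lambda^2d)$ and $H=\{i:\mathrm{Inf}_i(g)>\tau'\}$. The influences sum to at most $d$, so $|H|\le d/\tau'$.

Reveal $w_H$, and let $g_H$ be the resulting restriction. The quantities $\|g_H\|^2$ and $\mathrm{Inf}_i(g_H)$, $i\notin H$, are sums of squares of polynomials of degree at most $d$ in $w_H$. Their means are $1$ and $\mathrm{Inf}_i(g)$. By (7), the Paley–Zygmund inequality and Markov's inequality,
$$\Pr\big[\|g_H\|^2\ge\tfrac12\big]\ge\frac1{4\Lambda},\qquad\Pr\Big[\max_{i\notin H}\mathrm{Inf}_i(g_H)>\frac\tau2\Big]\le\frac{4\Lambda}{\tau^2}\sum_{i\notin H}\mathrm{Inf}_i(g)^2\le\frac1{8\Lambda}.$$
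So $g_H$ is regular with probability at least $1/(8\Lambda)$.

Starting from $p$, repeat this step until the restriction is regular, for at most $\lceil8\Lambda\ln(1/\epsilon)\rceil$ rounds. No restriction is zero, because $p$ has no zeros. The process succeeds with probability at least $1-\epsilon$. The revealed set $H^*$ has size at most
$$s=\lceil d/\tau'\rceil\,\lceil8\Lambda\ln(1/\epsilon)\rceil.$$

Condition on a successful history. The unrevealed coordinates keep their product law. Let $g$ be the regular restriction, scaled so that $\|g\|=1$.

**The value is rarely small.** If $\mathrm{Var}\,g\le\epsilon/16$, then $|\mathbb Eg|\ge3/4$, and Chebyshev's inequality gives $\Pr[|g(w)|\le1/2]\le\epsilon$. Otherwise all influences are at most $(16\tau/\epsilon)\mathrm{Var}\,g$. Parts 2 and 3 of Fact 3.4 then give
$$\Pr[|g(w)|\le\kappa]\le O\big(d\kappa^{1/d}\big)+O\big(d\sigma^{-1/6}(16\tau/\epsilon)^{1/(8d)}\big).$$
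Choose $\tau=\kappa=(\sigma\epsilon)^C$ with $C=C(d)$ sufficiently large. In both cases, $\Pr[|g(w)|\le\kappa]\le\epsilon$.

**The local norm is rarely large.** Since $\partial X_i/\partial w_i=v^{-1/2}$,
$$\mathbb E\,N_g(w)^2=\sum_T\hat g(T)^2(1+1/v)^{|T|}\le\sigma^{-d}.$$
So $N_g(w)\le(\epsilon\sigma^d)^{-1/2}$ with probability at least $1-\epsilon$. The lemma follows with $L=\lceil\kappa^{-1}(\epsilon\sigma^d)^{-1/2}\rceil$. ∎

### C.2 Other Auxiliary Lemmas

**Lemma C.1.** Suppose that a procedure has cost $D\le n$ and outputs in $[-1,1]$. Then its expected output is uniformly within $2/n^2$ of a polynomial of degree at most $D$.

*Proof.* By averaging, we may fix the procedure's own coins. Replace every outcome probability by its approximating polynomial. The resulting expression for the expected output has degree at most $D$.

Let $\delta_t$ be the largest error for a tree of depth at most $t$. At the root, the change in the outcome probabilities contributes at most $n^{-3}(1+\delta_{t-1})$, and the subtrees contribute at most $\delta_{t-1}$. Hence $1+\delta_t\le(1+n^{-3})^t$. Every measurement costs at least 1, so $t\le n$ and $\delta_t\le2/n^2$. ∎

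**Lemma C.2.** If $X$ and $Y$ are symmetric matrices of norm at most 1, then $\|\mathrm{Ch}_j(X)-\mathrm{Ch}_j(Y)\|\le j^2\|X-Y\|$.

*Proof.* The differences $E_j=\mathrm{Ch}_j(X)-\mathrm{Ch}_j(Y)$ satisfy $E_0=0$, $E_1=X-Y$, and
$$E_{j+1}=2XE_j-E_{j-1}+2(X-Y)\mathrm{Ch}_j(Y).$$
Let $\mathrm U_i$ denote the Chebyshev polynomials of the second kind. Induction gives, for $j\ge1$,
$$E_j=\mathrm U_{j-1}(X)(X-Y)+2\sum_{i=1}^{j-1}\mathrm U_{j-1-i}(X)(X-Y)\mathrm{Ch}_i(Y).$$
Since $\|\mathrm U_i(X)\|\le i+1$ and $\|\mathrm{Ch}_i(Y)\|\le1$, the norm is at most $\big(j+j(j-1)\big)\|X-Y\|=j^2\|X-Y\|$. ∎
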